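\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\jj}{\boldsymbol{j}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{An Elementary Stability Proof for Hypercomplex-Valued Recurrent Correlation Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recurrent correlation neural networks (RCNNs) are associative memories whose stability is usually proved with an energy built from a primitive of the excitation function. Valle and Lobo used this method to assert that a hypercomplex-valued RCNN converges whenever its neurons take values in a compact set. In this paper, we replace their argument by an inequality on finite lists of numbers, proved by deleting the largest entry. Without calculus or continuity of the excitation function, we obtain convergence for finite state sets and a bounded, strictly decreasing energy for compact ones. These are the conclusions that the original argument supports. Convergence of the states for an arbitrary compact set is false, as a network with one quaternion-valued neuron shows. Finally, we give two corrected statements for infinite state sets.
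\end{abstract}

\end{frontmatter}

\section{Introduction}

Hypercomplex numbers allow a neuron to handle several real quantities as a single value. They have been used in associative memories for decades, for instance in the complex-valued multistate network of Jankowski et al. \cite{jankowski96} and in the general Hopfield networks of de Castro and Valle \cite{castro20}.

Recurrent correlation neural networks (RCNNs) are due to Chiueh and Goodman, who treated bipolar states \cite{chiueh91}. Valle and Lobo extended them to hypercomplex number systems. Their main theorem \cite[Theorem 1]{valle20} asserts that the sequence of states converges, synchronously and asynchronously, if the excitation function $f$ is continuous and non-decreasing and the activation is a $\cB$-function with values in a compact set $\cS$. Following \cite{chiueh91}, they build an energy from a primitive of $f$. The mean value theorem shows that it decreases, and the extreme value theorem shows that it is bounded. The shortest proof we know of is this same argument, phrased as the tangent inequality for a convex function. It is standard in the study of generalized power methods \cite{journee10,luss13,aktas25}.

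In this paper, we give a proof that uses only finite sums and the order of the real numbers. Its one tool is a case of the rearrangement inequality \cite{hardy52}, also known as the cyclic monotonicity of a non-decreasing function \cite{rockafellar66}, which we prove on the spot. The use of cyclic monotonicity to restrict the periods of discrete systems goes back to Poljak, Turz\'ik, and Pelant \cite{poljak86,pelant87}, whose work is the closest to ours in method. We have not seen RCNNs treated in this way.

The scope of the theorem needs a correction. In \cite{castro20,valle20}, convergence is regarded as established once a bounded and strictly decreasing energy has been found. In that sense, we prove the theorem in full. However, such an energy need not force the states to converge when $\cS$ is infinite, a difficulty familiar from optimization \cite{meyer76}. We show that \emph{the theorem is false if it is read literally}, so no proof of that reading exists. The literal conclusion does hold for every finite $\cS$. By a separate and less elementary argument, it also holds for the identity and exponential networks on unit spheres considered in \cite{valle20}.

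Section \ref{sec:basic} fixes the terminology, and Section \ref{sec:rcnn} contains the whole of the simplified proof. Section \ref{sec:examples} gives the counterexample and the corrected statements for infinite state sets. Concluding remarks follow in Section \ref{sec:conclusion}, and the appendix proves the corrected statements.

\section{Basic Concepts on Hypercomplex Numbers} \label{sec:basic}

A hypercomplex number system $\mathbb{H}$ is the real vector space of expressions $p=p_0+p_1\ii_1+\ldots+p_n\ii_n$, together with a bilinear product whose identity is $1$. It carries the topology of $\mathbb{R}^{n+1}$, and we write $\mathrm{Re}\{p\}=p_0$. A reverse-involution is a linear map $\tau$ such that $\tau(\tau(p))=p$ and $\tau(pq)=\tau(q)\tau(p)$. As in \cite{castro20,valle20}, we work with a symmetric bilinear form
\[ \cB(p,q)=\mathrm{Re}\{\tau(p)q\}. \]
Only its symmetry and bilinearity matter below. For the complex numbers, quaternions, and octonions with their usual conjugation, $\cB$ is the Euclidean inner product. For $\vx,\vy\in\mathbb{H}^N$, put $\langle\vx,\vy\rangle=\sum_{i=1}^N\cB(x_i,y_i)$.

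\begin{deff}[$\cB$-function \cite{castro20,valle20}]
Let $\cD,\cS\subset\mathbb{H}$. A map $\phi:\cD\to\cS$ is a \emph{$\cB$-function} if
\begin{equation} \label{eq:B}
\cB(\phi(q),q)>\cB(s,q),\qquad \forall q\in\cD,\ \forall s\in\cS\setminus\{\phi(q)\}.
\end{equation}
\end{deff}

\section{Hypercomplex-Valued Recurrent Correlation Neural Networks} \label{sec:rcnn}

Fix a $\cB$-function $\phi:\cD\to\cS$, a non-decreasing function $f:\mathbb{R}\to\mathbb{R}$, and fundamental memories $\vu^1,\ldots,\vu^P\in\cS^N$. At step $t=0,1,\ldots$, the state $\vx(t)\in\cS^N$ determines the correlations and the activation potentials
\begin{equation} \label{eq:h}
a_\xi(t)=\langle\vu^\xi,\vx(t)\rangle,\qquad \vh(t)=\sum_{\xi=1}^P f\big(a_\xi(t)\big)\vu^\xi .
\end{equation}
Some neurons are then selected, and
\begin{equation} \label{eq:update}
x_i(t+1)=\begin{cases}\phi\big(h_i(t)\big), & \text{if $i$ is selected and } h_i(t)\in\cD,\\ x_i(t), & \text{otherwise.}\end{cases}
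\end{equation}
The synchronous mode selects all neurons at each step, and the asynchronous mode selects one. We allow arbitrary selections, and call any resulting sequence of states a \emph{trajectory}. An \emph{equilibrium} is a state that no selection changes. An \emph{energy function} is a bounded function $E:\cS^N\to\mathbb{R}$ that strictly decreases at every step that changes the state.

\begin{thm} \label{thm:main}
Let $\phi:\cD\to\cS$ be a $\cB$-function and let $f$ be non-decreasing. The network given by \eqref{eq:h} and \eqref{eq:update} has the following properties.
\begin{enumerate}
\item[(a)] No trajectory returns to a state that it has left. In particular, if $\cS$ is finite, every trajectory is eventually constant.
\item[(b)] If $\cS$ is compact, or merely bounded, the network has an energy function.
\end{enumerate}
\end{thm}

\begin{rmk}
Identity \eqref{eq:gain} below and the sign of $g(t)$ also occur in \cite{valle20}. What disappears is the analysis: the primitive, the mean value theorem, the extreme value theorem, and the continuity of $f$. Part (a) needs no energy at all. The function in part (b), modeled on Rockafellar's supremum over chains \cite{rockafellar66}, generally differs from the explicit energy of \cite{valle20}.
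\end{rmk}

\begin{proof}
Define the \emph{gain} of step $t$ by
\begin{equation} \label{eq:gain}
g(t)=\langle\vh(t),\vx(t+1)-\vx(t)\rangle=\sum_{\xi=1}^P f\big(a_\xi(t)\big)\big(a_\xi(t+1)-a_\xi(t)\big).
\end{equation}
By \eqref{eq:B}, each neuron that changes contributes a positive amount to the middle expression, while the others contribute zero. Thus $g(t)\geq0$, with equality only if $\vx(t+1)=\vx(t)$.

Every cyclic list of real numbers $c_1,\ldots,c_m$, with $c_{m+1}=c_1$, satisfies
\begin{equation} \label{eq:cyclic}
\sum_{k=1}^m f(c_k)(c_{k+1}-c_k)\leq0 .
\end{equation}
Indeed, deleting a largest entry $b$, with predecessor $a$ and successor $c$, adds $(f(b)-f(a))(b-c)\geq0$ to the sum, and the sum is zero once a single entry remains.

Apply \eqref{eq:cyclic} to the list $a_\xi(r),\ldots,a_\xi(T)$, where $r\leq T$, and add over $\xi$:
\begin{equation} \label{eq:total}
\sum_{t=r}^{T-1}g(t)\leq\sum_{\xi=1}^P f\big(a_\xi(T)\big)\big(a_\xi(T)-a_\xi(r)\big).
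\end{equation}
If $\vx(T)=\vx(r)$, the right-hand side vanishes, so the state did not change between $r$ and $T$. This proves (a).

If $\cS$ is bounded, all correlations lie in some interval $[-M,M]$, on which $f(-M)\leq f\leq f(M)$. Hence \eqref{eq:total} bounds the total gain of all finite trajectories by one constant. Let $E(\vx)\geq0$ be the supremum of the total gains of those that start at $\vx$. Then $E$ is bounded, and prefixing one step to a trajectory gives $E(\vx(t))\geq g(t)+E(\vx(t+1))$. This proves (b).
\end{proof}

\section{Examples} \label{sec:examples}

\subsection{Bipolar and Multistate RCNNs}

The sign, complex signum, twin-multistate, and split-sign activations used in \cite{valle20} each pick, from a finite set, the unique element that has the largest Euclidean inner product with the argument. They therefore satisfy \eqref{eq:B} for the Euclidean form. By Theorem \ref{thm:main}(a), these networks stop after finitely many changes. The final state is an equilibrium provided that every neuron is selected infinitely often.

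\subsection{A Quaternion-Valued RCNN That Does Not Converge}

The next network meets every hypothesis of \cite[Theorem 1]{valle20}. Its state oscillates in a direction orthogonal to all the fundamental memories.

\begin{exmp} \label{ex:counter}
Take the quaternions with their usual conjugation. For $t=0,1,\ldots$, put
\[ z_t=\frac{2^t+\ii}{\sqrt{4^t+1}},\qquad s_t=z_t+(-1)^t\jj . \]
The $z_t$ are distinct unit complex numbers that tend to $1$. Consequently,
\[ \cS=\{s_t:t\geq0\}\cup\{1+\jj,\ 1-\jj,\ 1,\ -1,\ \ii\} \]
is compact. Let $\cD$ consist of the quaternions $q$ for which $\cB(\cdot,q)$ has a unique maximizer on $\cS$, and let $\phi(q)$ be that maximizer. By construction, $\phi$ is a $\cB$-function.

Take $N=1$, so that the two update modes coincide. Let $f(x)=x$, and store the memories $1$, $-1$, and $\ii$. The potential at a state $p_0+p_1\ii+p_2\jj+p_3\kk$ is then $2p_0+p_1\ii$. At the state $s_t$, this is a positive multiple of $z_{t+1}$. Every element of $\cS$ has a complex part of modulus one, and only $s_{t+1}$ has complex part $z_{t+1}$. By the Cauchy--Schwarz inequality, $s_{t+1}$ is the unique maximizer, so it is the next state.

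Starting from $s_0$, we obtain $x(t)=s_t$ for all $t$. The coefficient of $\jj$ alternates between $1$ and $-1$, and the sequence does not converge.
\end{exmp}

\subsection{Continuous-Valued RCNNs}

Two statements can take the place of the false one. Both go beyond what the argument of \cite{valle20} establishes, and both are proved in the appendix. In this subsection we assume that, for some $L$, each neuron is selected at least once in any $L$ consecutive steps. This covers the synchronous mode and sequential sweeps.

\begin{thm} \label{thm:limit}
If $\cS$ is compact, $\cD$ is open, and $f$ is continuous and non-decreasing, then every accumulation point of a trajectory is an equilibrium.
\end{thm}

The conclusion cannot be strengthened to convergence. In Example \ref{ex:counter}, each $s_t$ is isolated in $\cS$, so the trajectory is unaffected if $\cD$ is replaced by its interior.

The infinite state sets among the examples of \cite{valle20} are unit spheres, with the activation $\sigma(q)=q/|q|$ on $\cD=\mathbb{H}\setminus\{0\}$. The next theorem applies to them when $f(x)=x$ or $f(x)=\beta e^{\alpha x}$ with $\alpha,\beta>0$.

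\begin{thm} \label{thm:sphere}
Let $\cB$ be the Euclidean inner product, $\cS$ the unit sphere, and $\phi=\sigma$. If $f$ is real-analytic with $f'>0$ on a neighborhood of $[-N,N]$, then every synchronous or asynchronous trajectory converges to an equilibrium.
\end{thm}

\section{Concluding Remarks} \label{sec:conclusion}

The stability of an RCNN rests on two facts: every change of state has a positive gain, and the gains around a closed path cannot have a positive sum. They give convergence for finite state sets and an energy function for compact ones, in any update mode and without calculus. Compactness alone does not give convergence of the states. We have not decided whether Theorem \ref{thm:sphere} holds for every continuous non-decreasing $f$; in that generality we prove only Theorems \ref{thm:main} and \ref{thm:limit}.

\appendix
\section{Proofs of the Statements on Continuous-Valued RCNNs}

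Theorem \ref{thm:main} and Example \ref{ex:counter} do not depend on this appendix. The limit argument that ends the first proof is the usual one for conditional gradient methods \cite{luss13}.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Put $\delta_\xi(t)=a_\xi(t+1)-a_\xi(t)$ and fix $\lambda\in(0,1)$. Before applying \eqref{eq:cyclic}, insert $a_\xi(t)+\lambda\delta_\xi(t)$ between $a_\xi(t)$ and $a_\xi(t+1)$. The right-hand side of \eqref{eq:total} is unchanged, while the left-hand side acquires the non-negative terms
\[ (1-\lambda)\Big(f\big(a_\xi(t)+\lambda\delta_\xi(t)\big)-f\big(a_\xi(t)\big)\Big)\delta_\xi(t). \]
These terms and $g(t)$ are therefore summable and tend to zero. Any accumulation point $(a,\delta)$ of the bounded sequence $(a_\xi(t),\delta_\xi(t))$ thus satisfies $f(a+\lambda\delta)=f(a)$ for all $\lambda\in(0,1)$, and hence $f(a+\delta)=f(a)$. It follows that $\vh(t+1)-\vh(t)\to0$.

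Suppose that $\vx(t_k)\to\vy$. Let $\vh^*$ be the potential at $\vy$, and take $i$ with $h_i^*\in\cD$. Let $r_k\in[t_k,t_k+L)$ be the first step from $t_k$ on at which $i$ is selected. Then $x_i(r_k)=x_i(t_k)\to y_i$ and $h_i(r_k)\to h_i^*$. For large $k$ we have $h_i(r_k)\in\cD$, so \eqref{eq:B} gives
\[ g(r_k)\geq\cB\big(h_i(r_k),\phi(h_i^*)-x_i(r_k)\big). \]
In the limit, $\cB(h_i^*,\phi(h_i^*)-y_i)\leq0$. By \eqref{eq:B}, $y_i=\phi(h_i^*)$.
\end{proof}

The second proof uses the \L{}ojasiewicz gradient inequality \cite{loj63} in the following form. If $G$ is real-analytic on a compact analytic submanifold of a Euclidean space and $c\in\mathbb{R}$, there are $\theta\in(0,1)$ and $C,\varepsilon>0$ such that $|G-c|^\theta\leq C|\mathrm{grad}\,G|$ wherever $|G-c|<\varepsilon$. Here $\mathrm{grad}$ is the gradient along the manifold. This form follows from the local one by covering $G^{-1}(c)$ with finitely many charts. The passage from this inequality to summable steps is a standard technique \cite{absil05,attouch09}. Akta\c{s} and Kroer apply it to strongly convex objectives \cite{aktas25}. Ours need not be strongly convex, so we first control the correlations and then recover the states.

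\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Below, $C$ denotes various positive constants. Let $F'=f$ and $G(\vx)=\sum_\xi F(\langle\vu^\xi,\vx\rangle)$, so that $\nabla G(\vx(t))=\vh(t)$. Write $\delta(t)=(\delta_1(t),\ldots,\delta_P(t))$, and let $\mu>0$ be the minimum of $f'$ on $[-N,N]$. Taylor's formula gives
\[ G(\vx(t+1))-G(\vx(t))\geq g(t)+\tfrac{\mu}{2}|\delta(t)|^2 . \]
Hence $G(\vx(t))$ increases to a limit $c$. Put $e_k=c-G(\vx(kL))$ and $\ell_k=\sum_{t=kL}^{(k+1)L-1}|\delta(t)|$. Then $\ell_k^2\leq C(e_k-e_{k+1})$.

For $k\geq1$, let $r$ be the last step before $kL$ at which neuron $i$ is selected. Then $h_i(r)=|h_i(r)|\,x_i(kL)$, even if $h_i(r)=0$. The component of $h_i(kL)$ tangent to $\cS$ at $x_i(kL)$ therefore has norm at most $|h_i(kL)-h_i(r)|\leq C\ell_{k-1}$. The gradient inequality on $\cS^N$ yields $e_k^\theta\leq C\ell_{k-1}$ for large $k$.

With $d_k=e_k^{1-\theta}-e_{k+1}^{1-\theta}$, concavity gives $(1-\theta)(e_k-e_{k+1})\leq e_k^\theta d_k$. Thus $\ell_k^2\leq C\ell_{k-1}d_k$, and so $2\ell_k\leq\ell_{k-1}+Cd_k$ for large $k$. Summing over $k$ shows that $\sum_t|\delta(t)|<\infty$.

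Consider the asynchronous mode. After its first change, neuron $i$ stays in the real span of $u_i^1,\ldots,u_i^P$, on which the linear map $v\mapsto(\cB(u_i^\xi,v))_\xi$ is injective. Hence $|\vx(t+1)-\vx(t)|\leq C|\delta(t)|$ for all but at most $N$ steps, and $\vx(t)$ converges.

Now consider the synchronous mode, in which $h_j(t)=|h_j(t)|\,x_j(t+1)$ for all $j$ and $t$. Suppose that $x_i(t)$ diverges. We can then choose steps $t_k\to\infty$ with $h_i(t_k)\neq0$ and $\vx(t_k+1)\to\vy$, and an accumulation point $\vz$ with $z_i\neq y_i$. Since the correlations converge, $\vy-\vz$ is orthogonal to every $\vu^\xi$. Therefore
\[ 0=\langle\vh(t_k),\vy-\vz\rangle=\sum_{j:\,y_j\neq z_j}|h_j(t_k)|\,\cB\big(x_j(t_k+1),y_j-z_j\big). \]
The last factor of each term tends to $1-\cB(y_j,z_j)>0$, and $h_i(t_k)\neq0$. The sum is thus positive for large $k$, a contradiction.

In both modes, the limit is an equilibrium by Theorem \ref{thm:limit}.
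\end{proof}

\end{document}
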